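\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\setlist{noitemsep,topsep=2pt}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\rgt}{\mathit{rgt}}
\newcommand{\rgtucb}{\textsc{Regret-UCB}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}
\title{{\bfseries A Short Analysis of Regret-UCB\\ for Measuring Incentive Compatibility}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we revisit the \rgtucb{} algorithms of Feng, Schrijvers and Sodomka, which measure how far a black-box auction is from Incentive Compatibility (IC). Their pseudo-regret guarantees cover 1) the \emph{advertiser problem}, 2) the \emph{demand-side platform (DSP) problem}, and 3) a variant in which values and bids may exchange roles, and each has its own proof. We derive all three from one half-page argument, with the same or better constants. On every sample path, the cost of exploring a bid is bounded by an affine function of its largest normalized squared estimation error, and Hoeffding's inequality bounds the mean of that error. No sample-size threshold is needed, and neither is a bound on the probability that one index exceeds another. For the advertiser problem the argument also divides the logarithmic term by $m$, the number of alternative bids tried at each time step.
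\end{abstract}

\section{Introduction}
A buyer of online ads rarely sees the rules that decide what she wins and what she pays. To learn whether truthful bidding is in her interest, she has to experiment. The quantity to be measured is the \emph{IC regret} at her value $v$,
\[
\max_{b}\; u^*(v,b)-u^*(v,v),
\]
where $u^*(v,b)$ is the expected utility of bidding $b$.

\citet{FSS19} cast this experiment as a bandit problem. At each of $T$ time steps the bidder spreads $n$ auctions over one truthful bid and $m$ alternatives. In the ``Advertiser Problem'' the value $v$ is given, and in the ``DSP Problem'' the bidder must also find the value with the largest IC regret. For both, they show that an upper confidence bound (UCB) rule has pseudo-regret at most logarithmic in $T$, with explicit dependence on $m$, $n$ and the gaps. Our purpose is to prove these inequalities more simply.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:adv} proves the main theorem, on the advertiser problem. Sections~\ref{sec:dsp} and~\ref{sec:ext} deduce the two DSP theorems from the same lemma, and Section~\ref{sec:conc} concludes.

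\subsection{Related Work}
Black-box tests of incentive compatibility were introduced by \citet{LMSV18}. The model, algorithms and theorems treated here are those of \citet{FSS19}, who draw on combinatorial semi-bandits \cite{GKJ12,KWAS15}. We know of no later proof of their theorems.

Their analysis follows the classical one for UCB1 \cite{ACF02,BCB12}. Each bid gets a sample-size threshold depending on its gap. A lemma shows that, past this threshold, the index of the bid is unlikely to exceed the optimal index. This takes a union bound over two sample counts, or four in the DSP problem. The time steps are then split according to whether all submitted bids have passed their thresholds, and the two parts are estimated anew for each algorithm.

The shortest analyses of ordinary UCB that we know are those of \citet[Chapter~1]{S19} and \citet{K25}. They take a confidence radius tuned to the horizon, work on a single event on which all intervals are always valid, and state $O(\cdot)$ bounds. They do not directly give the inequalities of \cite{FSS19}. The radius of \rgtucb{} involves $\ln t$ and starts at zero, so that event need not be likely. Moreover, the additive term has to decrease with $m$.

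\subsection{Contributions}
\begin{enumerate}
\item We prove the advertiser bound \cite[Theorem~3.1]{FSS19} for every $T$ and with its exact constants, using Hoeffding's inequality as the only outside result. The thresholds, the events defined by them, and the lemma comparing two indices are all replaced by the pathwise inequality~\eqref{eq:count}. No probability that we estimate involves a gap.
\item The proof follows only the candidate with the largest index, and asks of the other bids only that they be distinct. The two DSP bounds \cite[Theorems~4.2 and~5.1]{FSS19} therefore need no regret analysis of their own. For the second, a convention on pairs of equal bids has to be made explicit (Section~\ref{sec:ext}).
\item As by-products, the logarithmic term improves by a factor $m$ for the advertiser and by a factor $2$ for the DSP.
\end{enumerate}

\section{Model and Preliminaries}\label{sec:model}
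We recall the model of \cite{FSS19}, in notation that serves all three problems.

\subsection{Auctions for a Test Bidder}
Values and bids lie in a finite set $B$. An auction presents the bidder with an allocation rule $g$ and a payment rule $p$. With value $v$ and bid $b$, her utility is $g(b)v-p(b)\in[-U,U]$.

\begin{assumption}[Stochastic Assumption]\label{as:iid}
The rules $(g,p)$ of different auctions are independent and identically distributed.
\end{assumption}

Write $u^*(v,b)=\E[g(b)v-p(b)]$ and $\rgt(v,b)=u^*(v,b)-u^*(v,v)$. The bidder searches a set $A$ of (value, bid) pairs: $A=\{v\}\times B$ for the advertiser, and $A=B\times B$ for the DSP. Fix a pair $a^*\in A$ that maximizes $\rgt$. The \emph{gap} of $a\in A$ is $\Delta(a)=\rgt(a^*)-\rgt(a)$.

\subsection{Online Learning Model}\label{sec:online}
Each time step brings $n$ new auctions, divided into $m+1$ equal blocks, where $1\le m<|B|$. At step $t$ the bidder places distinct bids $b_t^1,\dots,b_t^m$ in the first $m$ blocks and a value $v_t$ in the last one. For the advertiser, $v_t=v$. We say that she \emph{tests} the set of pairs $C_t=\{(v_t,b_t^j):1\le j\le m\}$. The \emph{observed gain} of a tested pair $(v,b)$ is the average utility in the block of $b$ minus that in the block of $v$, both evaluated at value $v$. The \emph{empirical IC regret} $\widetilde{\rgt}_t$ is the largest observed gain over $C_t$.

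\begin{definition}[Pseudo-Regret and IC Regret Error]
\[
\E[R(T)]=T\cdot\rgt(a^*)-\E\sum_{t=1}^T\widetilde{\rgt}_t,
\qquad \mathcal E(T)=\frac{\E[R(T)]}{T}.
\]
\end{definition}

Given the past and the chosen bids, the observed gain of $a\in C_t$ has mean $\rgt(a)$. The mean of a maximum is at least the largest mean, so
\begin{equation}\label{eq:reduce}
\E[R(T)]\le\E\sum_{t=1}^T D_t,\qquad\text{where } D_t=\min_{a\in C_t}\Delta(a).
\end{equation}
Let $\Gamma_M$ be the $M$-th largest gap in $A$, counted with multiplicity. If $|C_t|=M$, then
\begin{equation}\label{eq:gamma}
D_t\le\Gamma_M\le\frac1M\sum_{a\in A}\Delta(a).
\end{equation}

Every algorithm below records one block of each bid before step $1$. As in \cite{FSS19}, this is not part of the pseudo-regret. Afterwards it records at most one block per bid and step. Let $n_{t-1}(b)\in\{1,\dots,t\}$ be the number of blocks of $b$ recorded before step $t$, and let $\bar u_s(v,b)$ be the average utility at value $v$ over the first $s$ recorded blocks of $b$. By Assumption~\ref{as:iid} we may draw these blocks in advance, as one independent i.i.d.\ sequence per bid.

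Hoeffding's inequality \cite[Theorem~2]{H63} states that a sum $X$ of independent variables lying in intervals of lengths $c_i$ satisfies
\begin{equation}\label{eq:hoeffding}
\PP\big((X-\E X)^2>y\big)\le2\exp\Big(-2y\Big/\sum\nolimits_i c_i^2\Big)\qquad(y\ge0).
\end{equation}
For fixed $s$, the variable $X=\bar u_s(v,b)$ is an average over $sn/(m+1)$ auctions, so it has
\[
\sum\nolimits_i c_i^2=\frac{4\sigma^2}{s},\qquad\text{where }\sigma^2=\frac{(m+1)U^2}{n}.
\]

\subsection{More Related Work}
The devices in our proof have precedents, and our contribution is to combine them. Inequality~\eqref{eq:reduce} and the averaging in~\eqref{eq:gamma} are from \cite{FSS19}. Comparing indices with a fixed level is standard; see \citet{AMS09} and \citet[Chapters~7--8]{LS20}. Drawing samples in advance and examining the last play of an arm both appear in \cite[Chapter~1]{S19}. The closest precedent we know for~\eqref{eq:count} is due to \citet{L15}. Within a much longer analysis of a different algorithm, he bounds the plays of an arm through a random factor that measures its worst estimation error.

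\section{The Advertiser Problem}\label{sec:adv}
Fix the value $v$ and abbreviate $\Delta(v,b)$ to $\Delta(b)$. Algorithm~\ref{alg:adv} ranks the bids by
\begin{equation}\label{eq:ucbu}
\mathrm{UCB}^{\mathrm u}_t(v,b)=\bar u_{n_{t-1}(b)}(v,b)+2U\sqrt{\frac{2(m+1)\ln t}{n_{t-1}(b)\cdot n}}.
\end{equation}

\begin{algorithm}[H]
\begin{algorithmic}
\State Record one block of every bid in $B$.
\For{$t=1,\dots,T$}
\State Submit $m$ distinct bids with the largest $\mathrm{UCB}^{\mathrm u}_t(v,\cdot)$, and submit $v$ in block $m+1$.
\State Record the first $m$ blocks.
\EndFor
\end{algorithmic}
\caption{\rgtucb{} for the advertiser \cite[Algorithm~2]{FSS19}. Ties are broken arbitrarily.}\label{alg:adv}
\end{algorithm}

\begin{theorem}[{\cite[Theorem~3.1]{FSS19}}]\label{thm:adv}
For every $T\ge1$, Algorithm~\ref{alg:adv} satisfies
\[
\E[R(T)]\le\sum_{b\in B:\,\Delta(b)>0}\left(\frac{32(m+1)U^2\ln T}{n\Delta(b)}+\frac{\pi^2}{3}\cdot\frac{\Delta(b)}{m}\right).
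\]
\end{theorem}

The next lemma contains the whole regret analysis. In it, $e_t(a)$ plays the role of an estimation error and $N_t(a)$ that of a sample count.

\begin{lemma}\label{lem:main}
Let $\kappa>0$. For $a\in A$ and $t\ge1$, put
\[
I_t(a)=\rgt(a)+e_t(a)+\sqrt{\frac{\kappa\ln t}{N_t(a)}},
\qquad
Q_t(a)=\max_{\tau\le t}\frac{N_\tau(a)\,e_\tau(a)^2}{\kappa}.
\]
Suppose that for all $a$ and $t$,
\begin{enumerate}[label=(\roman*)]
\item $C_t$ consists of $M$ pairs, one of which maximizes $I_t$ over $A$;
\item $N_t(a)\ge1+\#\{\tau<t:a\in C_\tau\}$;
\item $\PP(Q_t(a)>x)\le2te^{-4x}$ for all $x\ge0$.
\end{enumerate}
Then for every $T\ge1$,
\[
\E[R(T)]\le\sum_{a:\,\Delta(a)>0}\frac{4\kappa\ln T}{\Delta(a)}+\frac{\pi^2}{3}\,\Gamma_M.
\]
\end{lemma}

\begin{proof}
For $T=1$ this follows from \eqref{eq:reduce} and~\eqref{eq:gamma}, so let $T\ge2$. Let $K(a)$ count the steps $t\le T$ with $a\in C_t$ and $I_t(a)\ge\rgt(a^*)$. If $Q_t(a^*)\le\ln t$, then $I_t(a^*)\ge\rgt(a^*)$. By (i), step $t$ is then counted in $K(a)$ for some $a\in C_t$, and $D_t\le\Delta(a)$. Hence
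\begin{equation}\label{eq:path}
\sum_{t=1}^TD_t\le\sum_{a\in A}K(a)\Delta(a)+\Gamma_M\sum_{t=1}^T\ind\{Q_t(a^*)>\ln t\}.
\end{equation}
At the last step $t$ counted in $K(a)$ we have $\Delta(a)\le e_t(a)+\sqrt{\kappa\ln t/N_t(a)}$, and $K(a)\le N_t(a)$ by (ii). Squaring and using $(y+z)^2\le2y^2+2z^2$ gives
\begin{equation}\label{eq:count}
K(a)\,\Delta(a)^2\le2\kappa\,\big(Q_T(a)+\ln T\big),
\end{equation}
which also holds if $K(a)=0$.

Now take expectations. By (iii), the last sum in \eqref{eq:path} has mean at most $\sum_t2t^{-3}\le\pi^2/3$, and
\[
\E\,Q_T(a)\le\int_0^\infty\min\{1,2Te^{-4x}\}\,dx=\frac{\ln(2eT)}{4}\le\ln T,
\]
because $2e\le8\le T^3$. So \eqref{eq:count} gives $\E[K(a)]\,\Delta(a)^2\le4\kappa\ln T$. Substituting in \eqref{eq:path} and~\eqref{eq:reduce} proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:adv}}
Subtracting the constant $u^*(v,v)$ from \eqref{eq:ucbu} does not change the ranking. It leaves the index $I_t(a)$ of $a=(v,b)$ with
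\[
\kappa=8\sigma^2,\qquad N_t(a)=n_{t-1}(b),\qquad e_t(a)=\bar u_{N_t(a)}(v,b)-u^*(v,b).
\]
Conditions (i) and (ii), with $M=m$, restate the algorithm. For (iii), all counts up to step $t$ lie in $\{1,\dots,t\}$, so \eqref{eq:hoeffding} gives
\[
\PP(Q_t(a)>x)\le\sum_{s=1}^t\PP\Big(\big(\bar u_s(v,b)-u^*(v,b)\big)^2>\frac{8\sigma^2x}{s}\Big)\le2te^{-4x}.
\]
Since $4\kappa=32(m+1)U^2/n$, the theorem follows from Lemma~\ref{lem:main} and \eqref{eq:gamma}.\qed

\subsection{Discussion}\label{sec:disc}
In asymptotic statements we take $T\ge2$, regard $U$ and the extreme nonzero gaps as constants, and assume that the indicated number of blocks is feasible (in particular, $m<|B|$). With $m=\Theta(1+\sqrt{n/\ln T})$, Theorem~\ref{thm:adv} gives the rate announced in \cite{FSS19},
\[
\mathcal E(T)=O\bigg(\frac{|B|}{T}\Big(\frac{\ln T}{n}+\sqrt{\frac{\ln T}{n}}\Big)\bigg).
\]
The proof used only the highest-ranked bid. Using all $m$ of them gives more.

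\begin{corollary}
For every $T\ge1$, Algorithm~\ref{alg:adv} satisfies
\[
\E[R(T)]\le\frac1m\sum_{b\in B:\,\Delta(b)>0}\left(\frac{32(m+1)U^2\ln T}{n\Delta(b)}+\frac{\pi^2}{3}\Delta(b)\right).
\]
\end{corollary}
\begin{proof}
If $Q_t(a^*)\le\ln t$ and $D_t>0$, then $a^*\notin C_t$, so all $m$ tested pairs have index at least $I_t(a^*)\ge\rgt(a^*)$. Step $t$ is counted by each of them, and $D_t$ is at most their average gap. Thus the first sum on the right of \eqref{eq:path} may be divided by $m$. The rest of the proof is unchanged.
\end{proof}

This bound decreases with $m$, so the growth in $m$ of the bound in Theorem~\ref{thm:adv} is an artifact of the estimate.

\section{The DSP Problem}\label{sec:dsp}
Now $A=B\times B$. For $a=(v,b)$, let $N_t(a)=\min\{n_{t-1}(v),n_{t-1}(b)\}$ and
\[
\mathrm{UCB}^{\mathrm{rgt}}_t(a)=\bar u_{n_{t-1}(b)}(v,b)-\bar u_{n_{t-1}(v)}(v,v)+4U\sqrt{\frac{3(m+1)\ln t}{n\cdot N_t(a)}}.
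\]
The DSP version of \rgtucb{} \cite[Algorithm~3]{FSS19} takes $(v_t,b_t^1)$ to maximize this index. It adds $m-1$ further distinct bids, by a rule that will not matter. It then records one block of every submitted bid, including $v_t$. If $v_t=b_t^j$, block $j$ is the one recorded.

This index is $I_t(a)$ with $\kappa=48\sigma^2$, where $e_t(a)$ is the difference of the two averages minus $\rgt(a)$. Only condition (iii) needs an argument.

\begin{lemma}\label{lem:pair}
With these definitions, $\PP(Q_t(a)>x)\le2te^{-4x}$ for all $a$, $t$ and $x\ge0$, however the bids are chosen from past observations.
\end{lemma}
\begin{proof}
If $v=b$, the error is zero. Otherwise fix $s,\ell\le t$. The two averages in $X=\bar u_s(v,b)-\bar u_\ell(v,v)$ use disjoint auctions, so \eqref{eq:hoeffding} applies with $\sum_ic_i^2=4\sigma^2/s+4\sigma^2/\ell\le8\sigma^2/\min\{s,\ell\}$. It gives
\[
\PP\big(\min\{s,\ell\}\,(X-\rgt(a))^2>48\sigma^2x\big)\le2e^{-12x}.
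\]
Summing over $s$ and $\ell$, we get $\PP(Q_t(a)>x)\le2t^2e^{-12x}\le(2te^{-4x})^3$. A probability is at most its cube root, and the claim follows.
\end{proof}

\begin{theorem}\label{thm:dsp}
For every $T\ge1$, \rgtucb{} for the DSP problem satisfies
\[
\E[R(T)]\le\sum_{v,b\in B:\,\Delta(v,b)>0}\left(\frac{192(m+1)U^2\ln T}{n\Delta(v,b)}+\frac{\pi^2}{3}\cdot\frac{\Delta(v,b)}{m}\right).
\]
\end{theorem}
\begin{proof}
Condition (i) holds with $M=m$. Testing a pair raises both of its counts, which gives (ii), and Lemma~\ref{lem:pair} is (iii). Apply Lemma~\ref{lem:main} and \eqref{eq:gamma}.
\end{proof}

This implies \cite[Theorem~4.2]{FSS19} term by term. There the first constant is $384$, and the coefficient of $\Delta(v,b)$ is $2\pi^2/(3m)$ when $v$ is the value in $a^*$ and $2\pi^2/3$ otherwise. To obtain the announced rate, keep the term $\Gamma_m=O(1)=O(|B|/m)$ in Lemma~\ref{lem:main}. Substituting for $m$ then yields the following.

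\begin{corollary}
Under the conventions of Section~\ref{sec:disc}, the choice $m=\Theta\big(1+\sqrt{n/(|B|\ln T)}\big)$ gives
\[
\mathcal E(T)=O\bigg(\frac{|B|}{T}\Big(\frac{|B|\ln T}{n}+\sqrt{\frac{|B|\ln T}{n}}\Big)\bigg).
\]
\end{corollary}

\section{Extensions and Discussions}\label{sec:ext}
\subsection{Switching value and bid}
In this variant \cite[Algorithms~4 and~5]{FSS19}, the DSP goes through the pairs in decreasing order of $\mathrm{UCB}^{\mathrm{rgt}}_t$ and collects their coordinates until it holds $m+1$ distinct bids. If two new bids compete for the last place, it picks one at random. All $m+1$ blocks are recorded. Any submitted bid may act as the value, so $C_t$ consists of all $m(m+1)$ ordered pairs of distinct submitted bids.

Only pairs of distinct bids can be tested here, and we take the algorithm to range over these: $A=\{(v,b)\in B\times B:v\ne b\}$. This leaves the benchmark of \cite{FSS19} unchanged. Indeed, the maximizer of $\rgt$ over $B\times B$ is assumed there to be unique, so it is not one of the $|B|\ge2$ pairs $(b,b)$, all of which have $\rgt=0$.

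\begin{theorem}[{\cite[Theorem~5.1]{FSS19}}]
For every $T\ge1$, \rgtucb{} with switching satisfies
\[
\E[R(T)]\le\sum_{a\in A:\,\Delta(a)>0}\left(\frac{192(m+1)U^2\ln T}{n\Delta(a)}+\frac{2\pi^2\Delta(a)}{3(m+1)^2}\right).
\]
\end{theorem}
\begin{proof}
Since $m+1\ge2$, both coordinates of the first pair are collected, so (i) holds with $M=m(m+1)\ge(m+1)^2/2$. Conditions (ii) and (iii) hold as in Theorem~\ref{thm:dsp}. Apply Lemma~\ref{lem:main} and \eqref{eq:gamma}.
\end{proof}

Choosing $m+1=\Theta((n/\ln T)^{1/3})$ gives $\mathcal E(T)=O\big(|B|^2(\ln T)^{2/3}/(n^{2/3}T)\big)$.

\subsection{Pairs of equal bids}
The pseudocode for switching in \cite{FSS19} does not expressly exclude the pairs $(b,b)$ from the ranking. They must be excluded for the stated bound to hold. Take $m=1$, $B=\{1,2,3\}$ and $U=2$. Let the auction be deterministic, with $g(b)=b/3$ and payments $0$, $\frac13-\epsilon$, $\frac76-\epsilon$, where $0<\epsilon<\frac16$. The best pair is $(1,2)$, with $\rgt=\epsilon$, and every other pair of distinct bids has gap at least $\frac16$. The bound, even summed over $B\times B$, is $O(\kappa\epsilon^{-1}\ln T+1)$.

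Suppose $(3,3)$ takes part in the ranking. At a step $t$ that omits bid $3$, the first pair lies in $\{1,2\}^2$, so
\[
\sqrt{\kappa\ln t/n_{t-1}(3)}\le\epsilon+\sqrt{\kappa\ln t/\min\{n_{t-1}(1),n_{t-1}(2)\}}.
\]
Either bid $3$ is used more than $T/2$ times, or the last step omitting it has $t,n_{t-1}(1),n_{t-1}(2)\ge T/2$. In both cases it is used at least $(1-o(1))\kappa\epsilon^{-2}\ln T$ times as $T\to\infty$. Each use adds at least $\frac16$ to the pseudo-regret and the other steps add zero, which exceeds the bound for small $\epsilon$ and large $T$. The issue does not arise in Sections~\ref{sec:adv} and~\ref{sec:dsp}, where a pair $(b,b)$ can be tested.

\section{Conclusion}\label{sec:conc}
The guarantees for \rgtucb{} rest on three properties: a pair of largest index is tested, testing a pair produces data about it, and the normalized squared error has an exponential tail. One pathwise inequality turns these properties into the advertiser bound and both DSP bounds. A natural next question is whether the additional bids of the DSP can be shown to reduce the logarithmic term by a factor of order $m$, as they do for the advertiser.

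\begin{thebibliography}{12}

\bibitem[Audibert et~al.(2009)]{AMS09}
Jean-Yves Audibert, R\'emi Munos, and Csaba Szepesv\'ari. 2009.
Exploration--exploitation tradeoff using variance estimates in multi-armed bandits.
\emph{Theoretical Computer Science} 410, 19, 1876--1902.

\bibitem[Auer et~al.(2002)]{ACF02}
Peter Auer, Nicol\`o Cesa-Bianchi, and Paul Fischer. 2002.
Finite-time analysis of the multiarmed bandit problem.
\emph{Machine Learning} 47, 235--256.

\bibitem[Bubeck and Cesa-Bianchi(2012)]{BCB12}
S\'ebastien Bubeck and Nicol\`o Cesa-Bianchi. 2012.
Regret analysis of stochastic and nonstochastic multi-armed bandit problems.
\emph{Foundations and Trends in Machine Learning} 5, 1, 1--122.

\bibitem[Feng et~al.(2019)]{FSS19}
Zhe Feng, Okke Schrijvers, and Eric Sodomka. 2019.
Online learning for measuring incentive compatibility in ad auctions.
arXiv:1901.06808.

\bibitem[Gai et~al.(2012)]{GKJ12}
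Yi Gai, Bhaskar Krishnamachari, and Rahul Jain. 2012.
Combinatorial network optimization with unknown variables: Multi-armed bandits with linear rewards and individual observations.
\emph{IEEE/ACM Transactions on Networking} 20, 5, 1466--1478.

\bibitem[Hoeffding(1963)]{H63}
Wassily Hoeffding. 1963.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association} 58, 301, 13--30.

\bibitem[Krishnamurthy(2025)]{K25}
Vikram Krishnamurthy. 2025.
Why most optimism bandit algorithms have the same regret analysis: A simple unifying theorem.
arXiv:2512.18409.

\bibitem[Kveton et~al.(2015)]{KWAS15}
Branislav Kveton, Zheng Wen, Azin Ashkan, and Csaba Szepesv\'ari. 2015.
Tight regret bounds for stochastic combinatorial semi-bandits.
In \emph{Artificial Intelligence and Statistics}, 535--543.

\bibitem[Lahaie et~al.(2018)]{LMSV18}
S\'ebastien Lahaie, Andr\'es Mu\~noz Medina, Balasubramanian Sivan, and Sergei Vassilvitskii. 2018.
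Testing incentive compatibility in display ad auctions.
In \emph{Proceedings of the 2018 World Wide Web Conference}, 1419--1428.

\bibitem[Lattimore(2015)]{L15}
Tor Lattimore. 2015.
Optimally confident UCB: Improved regret for finite-armed bandits.
arXiv:1507.07880.

\bibitem[Lattimore and Szepesv\'ari(2020)]{LS20}
Tor Lattimore and Csaba Szepesv\'ari. 2020.
\emph{Bandit Algorithms}. Cambridge University Press.

\bibitem[Slivkins(2019)]{S19}
Aleksandrs Slivkins. 2019.
Introduction to multi-armed bandits.
\emph{Foundations and Trends in Machine Learning} 12, 1--2. arXiv:1904.07272.

\end{thebibliography}
\end{document}
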